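# A Short Proof of the Second-order Optimality Conditions for Quadratic Programs in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Vu Van Dong's characterization of the local solutions of a quadratic program with finitely many convex quadratic constraints in a Hilbert space. The characterization concerns regular points at which each active constraint has no curvature in the critical directions tangent to it. Sufficiency is proved by induction on the faces of the tangent cone, using one ratio test and one identity in place of Hoffman's error bound. Under the same curvature assumption, we also characterize strict local solutions and show that regularity can be omitted.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space of arbitrary dimension. We are concerned with the problem

$$
\begin{aligned}
&\min\ f(x):=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\\
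&\text{s.t. } x\in\mathcal H,\quad g_i(x):=\tfrac12\langle x,Q_ix\rangle+\langle c_i,x\rangle+\alpha_i\le 0,\quad i=1,\dots,m.
\end{aligned}
\tag{QCQP}
$$

Here $Q,Q_1,\dots,Q_m$ are bounded self-adjoint operators, $c,c_i\in\mathcal H$ and $\alpha_i\in\mathbb R$. Each $Q_i$ is positive semidefinite, while $Q$ may be indefinite. We write $F$ for the feasible set.

For linear constraints in $\mathbb R^n$, a feasible point is a local solution exactly when it is stationary and the quadratic form of $Q$ is nonnegative on the critical cone. This is the theorem of Majthay [10] and Contesse [3]; see also Borwein [2] and [8, Theorem 3.4]. An infinite-dimensional version appears in Bonnans and Shapiro [1, Theorem 3.130]. Dong [4, Theorem 4.1] extended it to regular points of (QCQP) that satisfy the curvature assumption (H) recalled in Section 4.

The difficult half of these results is sufficiency. The finite-dimensional proof in [8] decomposes directions along finitely many generators of a polyhedral cone. The proof in [4], following [1], normalizes a sequence of better feasible points, approximates the resulting directions by critical ones through Hoffman's error bound [7], and estimates the effect of this approximation on the quadratic form. There is also a general principle, derived from Ekeland's theorem by Lewis and Tian [9, Corollary 2.7], that local minimality at a point of zero slope can be tested on an identifiable set. Exposed faces of polyhedra are basic examples of such sets [5, Example 4.3].

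Our aim is to prove Dong's theorem directly from the definitions, with none of these tools. Suppose that the derivative of $f$ is positive in some direction $v$ of a face of the tangent cone. Then any point of that face near the vertex can be moved along $-v$ to a smaller face without increasing $f$. If there is no such $v$, the face is critical and the second-order condition applies to it. The two ingredients are old: the move is the ratio test of the simplex method, and induction on faces is familiar from proofs of the Frank–Wolfe existence theorem [6]. Our contribution is the observation that together they prove sufficiency.

Section 2 fixes the notation and computes the tangent cone. Section 3 treats the first-order condition. Both are standard, and are included to make the proof complete. Section 4 proves the main theorem and its variants, and Section 5 concludes.

## 2. Notation and preliminary results

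Fix $\bar x\in F$ and put

$$
I=\{i\mid g_i(\bar x)=0\},\qquad b=Q\bar x+c,\qquad a_i=Q_i\bar x+c_i .
$$

For $h\in\mathcal H$ and $t\in\mathbb R$ we have

$$
q(h):=f(\bar x+h)-f(\bar x)=\langle b,h\rangle+\tfrac12\langle h,Qh\rangle, \tag{2.1}
$$

$$
g_i(\bar x+th)=g_i(\bar x)+t\langle a_i,h\rangle+\tfrac{t^2}{2}\langle h,Q_ih\rangle. \tag{2.2}
$$

Thus $\bar x$ is a *local solution* if $q(h)\ge0$ for all small $h\in F-\bar x$. It is a *strict local solution* if $q(h)>0$ for all small nonzero $h\in F-\bar x$.

**Definition 2.1.** The radial, tangent and linearized cones at $\bar x$ are

$$
\begin{aligned}
R_F(\bar x)&=\{h\mid \bar x+th\in F\text{ for all small }t>0\},\\
T_F(\bar x)&=\{h\mid \operatorname{dist}(\bar x+th,F)=o(t)\text{ as }t\downarrow0\},\\
K&=\{h\mid \langle a_i,h\rangle\le0\text{ for all }i\in I\}.
\end{aligned}
$$

A direction $h\in T_F(\bar x)$ is *critical* if $\langle b,h\rangle=0$. The point $\bar x$ is *regular* if some $\bar h\in\mathcal H$ satisfies $\langle a_i,\bar h\rangle<0$ for all $i\in I$.

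Since the $Q_i$ are positive semidefinite, (2.2) with $t=1$ gives

$$
F-\bar x\subset K. \tag{2.3}
$$

Since inactive constraints remain inactive near $\bar x$, (2.2) also gives

$$
h\in R_F(\bar x)\ \text{ if, for each } i\in I,\ \text{ either } \langle a_i,h\rangle<0\ \text{ or }\ \langle a_i,h\rangle=\langle h,Q_ih\rangle=0. \tag{2.4}
$$

**Lemma 2.2.** *If $\bar x$ is regular, then $\operatorname{cl}R_F(\bar x)=T_F(\bar x)=K$.*

*Proof.* Let $h\in\mathcal H$ and $r\in R_F(\bar x)$. As $K$ is a cone containing $F-\bar x$,

$$
\operatorname{dist}(h,K)\le t^{-1}\operatorname{dist}(\bar x+th,F)\le\|h-r\|\quad\text{for small }t>0 .
$$

Since $K$ is closed, this yields $\operatorname{cl}R_F(\bar x)\subset T_F(\bar x)\subset K$. If $h\in K$, then $h+\varepsilon\bar h\in R_F(\bar x)$ for every $\varepsilon>0$ by (2.4), so $h\in\operatorname{cl}R_F(\bar x)$. ∎

## 3. The first-order optimality condition

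**Proposition 3.1.** *If $\bar x$ is a regular local solution of (QCQP), then $\langle b,h\rangle\ge0$ for all $h\in T_F(\bar x)$.*

*Proof.* For $h\in R_F(\bar x)$ we have $\langle b,h\rangle=\lim_{t\downarrow0}q(th)/t\ge0$. The inequality extends by continuity to $\operatorname{cl}R_F(\bar x)=T_F(\bar x)$. ∎

## 4. Second-order optimality conditions

The curvature assumption of [4] is that, for each $i\in I$,

$$
\big(h\in T_F(\bar x),\ \ \langle b,h\rangle=0,\ \ \langle a_i,h\rangle=0\big)\ \Longrightarrow\ \langle h,Q_ih\rangle=0. \tag{H}
$$

**Theorem 4.1** ([4, Theorem 4.1]). *Let $\bar x$ be a regular feasible point of (QCQP) at which (H) holds, and let $b=Q\bar x+c$. Then $\bar x$ is a local solution if and only if*

$$
\langle b,h\rangle\ge0\quad\text{for all }h\in T_F(\bar x), \tag{4.1}
$$

$$
\langle h,Qh\rangle\ge0\quad\text{for all }h\in T_F(\bar x)\text{ with }\langle b,h\rangle=0. \tag{4.2}
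$$

*Proof.* By Lemma 2.2, $T_F(\bar x)=K$.

*Necessity.* Proposition 3.1 gives (4.1). A critical direction $h$ lies in $R_F(\bar x)$ by (H) and (2.4). Hence $\frac{t^2}{2}\langle h,Qh\rangle=q(th)\ge0$ for small $t>0$, which is (4.2).

*Sufficiency.* For $J\subset I$, consider the face $K_J=\{h\in K\mid\langle a_i,h\rangle=0\text{ for all }i\in J\}$. We show by induction on $|I\setminus J|$ that

$$
q(h)\ge0\quad\text{for all sufficiently small }h\in K_J. \tag{4.3}
$$

By (2.3), the case $J=\emptyset$ proves the theorem.

If $\langle b,\cdot\rangle$ vanishes on $K_J$, then (4.3) follows from (2.1) and (4.2). This covers the initial case $J=I$, because (4.1) applies to both $h$ and $-h$ when $h\in K_I$.

Otherwise, by (4.1), we can fix $v\in K_J$ with $\langle b,v\rangle>0$, and then $-v\notin K$. So $N=\{i\in I\mid\langle a_i,v\rangle<0\}$ is a nonempty subset of $I\setminus J$. For $h\in K_J$ put

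$$
t=\min_{i\in N}\frac{\langle a_i,h\rangle}{\langle a_i,v\rangle}\ \ge 0,\qquad h'=h-tv .
$$

For $i\in I\setminus N$ we have $\langle a_i,h'\rangle=\langle a_i,h\rangle$. For $i\in N$ we have $\langle a_i,h'\rangle\le0$, with equality at an index attaining the minimum. Thus $h'$ lies in one of the finitely many faces $K_{J\cup\{j\}}$, $j\in N$. Moreover, by (2.1) and the symmetry of $Q$,

$$
q(h)=q(h')+t\Big[\langle b,v\rangle+\tfrac12\langle h+h',Qv\rangle\Big].
$$

As $h\to0$, we have $t\to0$ and $h'\to0$. Hence, for small $h$, the bracket is positive, and $q(h')\ge0$ by the induction hypothesis. This proves (4.3). ∎

The rest of this section contains complements that are not needed for Theorem 4.1.

Assumption (H) is imposed one index at a time, which is how it is used in the proof in [4]. The next example, obtained by adding a constraint to [4, Example 4.3], shows that it would not be enough to impose it only on directions orthogonal to all the $a_i$ at once.

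**Example 4.2.** In $\mathbb R^2$, take $f(x)=x_2-\frac12x_1^2$, $g_1=-f$ and $g_2(x)=-x_1$. The point $\bar x=0$ is a global solution, and it is regular with $\bar h=(1,1)$. Only $h=0$ is orthogonal to both $a_1=(0,-1)$ and $a_2=(-1,0)$. However, $h=(1,0)$ is critical and $\langle h,Qh\rangle=-1$.

Strict local solutions require no second induction.

**Theorem 4.3** ([4, Theorem 4.6]). *Let $\bar x$ be a regular feasible point of (QCQP) at which (H) holds. Then $\bar x$ is a strict local solution if and only if (4.1) holds and*

$$
\langle h,Qh\rangle>0\quad\text{for all }h\in T_F(\bar x)\setminus\{0\}\text{ with }\langle b,h\rangle=0. \tag{4.4}
$$

*Proof.* *Necessity.* Argue as in Theorem 4.1, noting that now $q(th)>0$ for critical $h\ne0$ and small $t>0$.

*Sufficiency.* Condition (4.4) implies (4.2), so (4.3) gives $q(2h)\ge0$ for all small $h\in K$. Take such an $h\neq0$. If $\langle b,h\rangle=0$, then $q(h)>0$ by (4.4). Otherwise $\langle b,h\rangle>0$, and

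$$
4q(h)=q(2h)+2\langle b,h\rangle>0 .
$$

Now apply (2.3). ∎

**Remark 4.4.** The multiplier forms [4, Theorems 4.4 and 4.7] are restatements of these two theorems. At a regular point, the classical Farkas lemma, applied in the span of $b$ and the $a_i$, says that (4.1) holds if and only if $b+\sum_{i\in I}\lambda_ia_i=0$ for some $\lambda_i\ge0$. In that case $\langle b,h\rangle=-\sum_{i\in I}\lambda_i\langle a_i,h\rangle$. So $h\in K$ is critical exactly when $\langle a_i,h\rangle=0$ for every $i$ with $\lambda_i>0$.

Regularity was used only through Lemma 2.2, and it can be removed.

**Corollary 4.5.** *Theorems 4.1 and 4.3 hold at every feasible point satisfying (H), regular or not. In particular, they hold at every feasible point when all $Q_i=0$.*

*Proof.* Let $M$ be the closed linear span of $F-\bar x$. We claim that

$$
\operatorname{cl}R_F(\bar x)=T_F(\bar x)=K\cap M. \tag{4.5}
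$$

The inclusions from left to right follow as in Lemma 2.2, since $K\cap M$ is a closed cone containing $F-\bar x$.

Let $I_0=\{i\in I\mid a_i\perp M\}$. For $i\in I_0$ and $u\in F-\bar x$, (2.2) gives $\langle u,Q_iu\rangle\le0$, so $Q_iu=0$ by positive semidefiniteness. Hence $Q_i$ vanishes on $M$. For each $i\in I\setminus I_0$, (2.3) provides $u_i\in F-\bar x$ with $\langle a_i,u_i\rangle<0$. Let $\bar h\in M$ be the sum of these $u_i$, or zero if there are none. By (2.3), $\langle a_i,\bar h\rangle<0$ for all $i\in I\setminus I_0$. Then (2.4) shows that $h+\varepsilon\bar h\in R_F(\bar x)$ for all $h\in K\cap M$ and $\varepsilon>0$. This proves (4.5).

The proofs of Proposition 3.1 and Theorems 4.1 and 4.3 now apply with $K\cap M$ in place of $K$. Indeed, the vectors $-h$, $-v$, $h-tv$ and $2h$ used there all remain in the subspace $M$. Finally, (H) is automatic when all $Q_i=0$. ∎

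## 5. Conclusions

Under assumption (H), the local and strict local solutions of (QCQP) are characterized by stationarity together with the sign of the quadratic form on the critical cone. Sufficiency follows from a single induction on faces, which needs no error bound, generators, multipliers or compactness. The same induction applies at nonregular points once the tangent cone has been computed.

## References

[1] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[2] J. M. Borwein, *Necessary and sufficient conditions for quadratic minimality*, Numer. Funct. Anal. Optim. **5** (1982), 127–140.

[3] L. Contesse, *Une caractérisation complète des minima locaux en programmation quadratique*, Numer. Math. **34** (1980), 315–332.

[4] V. V. Dong, *Optimality conditions for quadratic programming problems in Hilbert spaces*, Taiwanese J. Math. **25** (2021), no. 5, 1073–1088.

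[5] D. Drusvyatskiy and A. S. Lewis, *Optimality, identifiability, and sensitivity*, arXiv:1207.6628.

[6] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart. **3** (1956), 95–110.

[7] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research Nat. Bur. Standards **49** (1952), 263–265.

[8] G. M. Lee, N. N. Tam and N. D. Yen, *Quadratic Programming and Affine Variational Inequalities: A Qualitative Study*, Springer, New York, 2005.

[9] A. S. Lewis and T. Tian, *Identifiability, the KL property in metric spaces, and subgradient curves*, arXiv:2205.02868.

[10] A. Majthay, *Optimality conditions for quadratic programming*, Math. Programming **1** (1971), 359–365.
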